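# A Sharp Large-Capacity Guarantee for Multiarmed Bandits with State-Dependent Resource Requirements and Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted finite-state bandits that share a fixed amount of resource at every epoch. Consumption depends on the state, and starting or restarting a bandit costs both money and resource. All bandits are initially passive, and passive bandits are frozen and consume nothing. Let $C\ge2$ be the capacity in units of the largest single requirement. We introduce the *exposure* of a problem, which is at most the number of times a bandit's running consumption can rise, multiplied by a ratio of gross to net value. Given a bound $\Lambda$ on the exposure, a polynomial-time policy earns at least the fraction $g(\ln(1+\Lambda)/C)-4\sqrt{\ln C/C}$ of the optimal reward, where $g(\theta)$ is the root in $(0,1]$ of $\rho-1-\ln\rho=\theta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $g(\theta)$ cannot be improved for any $\theta>0$. If running consumption never rises, the guarantee tends to one with $C$, uniformly in the discount rate, the number of bandits, their dynamics, and their switching costs. In contrast, no priority rule based on single-bandit indices guarantees any positive fraction, even when the exposure is one.

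*Key words:* approximation threshold; bandit problems; Gittins index; resource allocation; switching penalties

*MSC subject classification:* Primary: 90C40; secondary: 68W25, 68Q17, 90B36

## 1. Introduction.

Gittins [13] showed that an indivisible resource is allocated optimally among bandits by an index rule. Glazebrook and Minty [14] extended his model to a divisible resource. Their bandits have state-dependent requirements and switching penalties, and any collection that fits within the capacity may be activated. They established indexability and proposed two index heuristics. They also proved one of these asymptotically optimal, assuming among other things that each bandit's consumption is constant and that switching is free, and letting the discount rate tend to one first. This leaves open how much of the optimal reward a tractable policy can secure when the distinctive features of their model are present. Exact optimality of an index rule is already excluded by switching costs (Banks and Sundaram [3]).

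Two bodies of work bear on this question. The first develops the relaxation of Whittle [23]. For average rewards, asymptotic optimality has been proved under stability or ergodicity conditions; see Weber and Weiss [22], Hodge and Glazebrook [18], and Narasimha and Gast [20]. For finite-horizon or discounted rewards, Brown and Smith [6], Zhang and Frazier [24], and Ghosh et al. [12] relax the constraint separately at each epoch. The last of these papers allows state-dependent consumption and shows that Whittle's index can perform arbitrarily badly. The error bounds in these three papers are additive and deteriorate as the horizon grows.

The second body of work seeks multiplicative guarantees. Farias and Madan [10], Guha and Munagala [16], and Ma [19] obtain constant factors for various bandit models. Guha [15] obtains a factor tending to one when each arm is limited to a small share of the plays. We know of no uniform multiplicative guarantee for the model of [14].

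We determine the best guarantee attainable in polynomial time when the capacity is large. We assume that state spaces are finite, that all bandits start passive, and that passive bandits consume nothing. Write
$$\varphi(\rho)=\rho-1-\ln\rho\quad(0<\rho\le1),\qquad g=\varphi^{-1}.$$
If the capacity is $C\geq 2$ times the largest requirement and the exposure (Definition 2.1) is at most $\Lambda$, our policy earns the fraction
$$g\left(\frac{\ln(1+\Lambda)}{C}\right)-4\sqrt{\frac{\ln C}{C}}\tag{1}$$
of the optimal reward. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the function $g$ is best possible. The exposure is zero whenever running consumption cannot rise. This covers bandits and bandit superprocesses with $C$ plays per epoch and arbitrary switching costs.

A natural approach is to solve a relaxation, scale its solution down, and discard bandits when the capacity is exceeded. This is rounding with alteration, as used for packing problems by Bansal et al. [4] and Calinescu et al. [7]. It meets three obstacles here:

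- The horizon $(1-\beta)^{-1}$ may be exponential in the input length.
- A relaxed solution may restart a bandit at a positive fraction of all epochs, and each restart risks refusal.
- Once costs are sunk, the value lost through a refusal may greatly exceed the bandit's net value.

The model is described in §2. In §3 we remove the first obstacle with a random clock and a change of measure. Replacing time by a sequence of random stages is familiar from Carr [8]. Section 4 contains the main new idea, which removes the other two obstacles. We show that an optimal relaxed solution cannot keep much value idle for long. Its pauses can therefore be merged, using a shifted grid in the spirit of Hochbaum and Maass [17], so that the total value at risk at restarts is bounded independently of the horizon and the costs. We prove (1) in §5. Section 6 shows that index rules fail and that $g$ cannot be improved.

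## 2. A family of bandits with varying requirements and setups.

The decision process has the following elements.

(i) There are $N$ bandits, each with a finite state space and a given initial state. At each epoch $t\in\mathbb N$, each bandit is either *passive* or *active*. An active bandit is operated in one of finitely many *modes*, which may represent levels of effort. In [14] there is one mode.

(ii) A passive bandit keeps its state and neither earns nor consumes. If bandit $n$ is active in state $x$ and mode $e$, it earns $r_n(x,e)\in\mathbb R$, has *running consumption* $c_n(x,e)\ge0$, and moves according to a law $P_n(x,e,\cdot)$, independently of the other bandits.

(iii) A bandit that is activated in state $x$ after a passive epoch also pays $S_{nr}(x)\ge0$ and consumes $S_{nc}(x)\ge0$. These are the *switching penalties*. Every bandit counts as passive at epoch $-1$. The *extended state* is $(a,x)$ or $(b,x)$ according to whether the previous epoch was active or passive.

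(iv) Units are chosen so that $c_n+S_{nc}\le1$. Policies may be randomized and history dependent. A policy is *admissible* if total consumption never exceeds $C$, where $C\ge2$. Rewards are discounted at rate $\beta\in(0,1)$. We write $R^u$ for the expected net reward of policy $u$, and $R^{\rm opt}$ for its supremum over admissible policies.

The data are rational and encoded in binary. A policy is *polynomial time* if its preprocessing and each of its decisions take expected time polynomial in the input length.

**Remark.** The passive rewards and switch-off costs of [14] are covered, as in Proposition 5.1 of that paper. Let $\Phi$ be the value of remaining passive forever from a given extended state, and add $\beta E\Phi(\text{next state})-\Phi(\text{current state})$ to each reward. Passive rewards then vanish, and the switch-off cost joins the setup cost. The total reward of every policy falls by the same nonnegative constant. A multiplicative guarantee for the transformed problem therefore holds for the original one.

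Call a policy *admissible in the mean* if its expected consumption is at most $C$ at every epoch. Let $Z\ge R^{\rm opt}$ be the supremum of $R^u$ over such policies. Let $Z^+\ge Z$ be the same supremum when each $r_n$ is replaced by its positive part and the costs $S_{nr}$ are waived.

Let $R_0\le R^{\rm opt}$ be the largest reward obtainable from one bandit operated alone. We assume that $R_0>0$ and $C\le N$, since otherwise it is optimal to treat the bandits separately. Let $\bar r$ be the largest value of $|r_n|+S_{nr}$, and put
$$\alpha=1-\beta,\quad \varepsilon=\frac1{10C},\quad D=\Big\lceil\log_2\frac{N\bar r}{\varepsilon\alpha R_0}\Big\rceil,\quad T=\Big\lceil\frac{2D}\alpha\Big\rceil,\quad \ell=\Big\lceil\frac\varepsilon\alpha\Big\rceil.$$
Because $R_0$ is the value of a linear program, $D$ is polynomial in the input length. We shall repeatedly use
$$N\bar r e^{-D}/\alpha\le\varepsilon Z,\qquad \alpha T\le3D,\qquad \varepsilon\le\alpha\ell\le1,\qquad\beta^{\ell-1}\ge1-\varepsilon.\tag{2}$$

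**Definition 2.1.** A *rise* is an activation whose running consumption exceeds that of the same bandit's preceding activation. Let $V_0\le\infty$ be the supremum of the number of rises along a possible path of a single bandit. Put $V=\min(V_0,D)$ if all switching penalties are zero, and $V=\min(V_0,T)$ otherwise. The *exposure* of the problem is $VZ^+/Z$.

With nonnegative rewards and no setup costs, the exposure is simply $V$. If $V_0=0$, it is zero whatever the costs. Throughout, $\Lambda$ denotes an upper bound on the exposure.

## 3. A relaxation with several resource charges.

Put
$$M=\lceil24ND\varepsilon^{-5}\rceil,\qquad p=\min(1,M\alpha),\qquad\gamma=1-\alpha/p,\qquad k=\lceil Dp/\alpha\rceil.$$
Then $\gamma>0$, $k\le DM$, and $\gamma^k\le e^{-D}$. Give each bandit a private clock $J(t)$, which starts at zero and advances by one with probability $p$ after each epoch. We call $J(t)$ the *stage*. The bandit is permanently passive once stage $k$ is reached. Write $E_0$ for expectation with these clocks, and note that
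$$E_0\gamma^{J(t)}=(1-p+p\gamma)^t=\beta^t.\tag{3}$$

Let $r_n(t)$ and $c_n(t)$ be the reward and consumption of bandit $n$ at epoch $t$, switching penalties included. With $I$ denoting an indicator, consider the problem
$$\begin{aligned}L=\max\ &\sum_nE_0\sum_t\gamma^{J(t)}r_n(t)\\ \text{subject to }&\sum_nE_0\sum_tc_n(t)I(J(t)=j)\le C/p,\qquad0\le j<k.\end{aligned}\tag{4}$$
Take as variables each bandit's expected numbers of visits to the triples (extended state, stage, action). In a finite transient decision process, the attainable vectors are the nonnegative solutions of the balance equations, and each is attained by a stationary randomized rule (Altman [1]). Hence (4) is a linear program of polynomial size. Fix an optimal stationary rule for each bandit.

**Lemma 3.1.** $L\ge(1-\varepsilon)Z$.

**Proof.** Run a policy that is admissible in the mean alongside independent clocks. Each bandit's expected visits before stage $k$ satisfy the balance equations. They satisfy the constraints of (4) because a stage has mean length $1/p$. By (3), the objective summed over all stages equals the policy's reward. Stages $j\ge k$ contribute at most $N\bar r\sum_{j\ge k}\gamma^j/p=N\bar r\gamma^k/\alpha\le\varepsilon Z$. □

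**Remark.** The choice $p=\alpha$, $k=1$ would give the single-charge relaxation of [14]. In general, write the multiplier of the $j$th constraint as $\gamma^j\nu_j$, and a bandit's Lagrangian value in stage $j$ as $\gamma^jh_j$, with $h_k=0$. Suppose that there is one mode, that consumption is positive, and that $p<1$. In stage $j$ the bandit then faces the single-bandit problem of [14, §3], with charge $\nu_j$, discount rate $1-p$, active reward $r(x)+p\gamma\sum_yP(x,y)h_{j+1}(a,y)$, and passive reward $p\gamma h_{j+1}(b,x)$. Apart from ties, its rule therefore compares a return/consumption index with $\nu_j$. We do not use this fact below.

The *plan* of a bandit is its optimal rule, run with a clock that advances with probability $q=p\gamma/\beta$ instead of $p$. Plans are independent across bandits. From now on $E$ refers to the plans. Let $\mathcal F_t$ be the history of a plan up to and including its action at $t$. Since $1-q=(1-p)/\beta$, the likelihood ratio on $\mathcal F_t$ is $\gamma^{J(t)}\beta^{-t}$. Thus
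$$E[\beta^tX]=E_0[\gamma^{J(t)}X]\qquad\text{for bounded }\mathcal F_t\text{-measurable }X.\tag{5}$$
Define
$$W_n(t)=E\Big[\sum_{u\ge t}\beta^ur_n(u)\,\Big|\,\mathcal F_t\Big],\qquad f(t)=\sum_nEc_n(t),\qquad G=\sum_nE\sum_t\beta^tr_n(t)^+,$$
with $f(t)=0$ for $t<0$.

**Proposition 3.1 (Properties of the Plans).**

(a) *The plans earn $L$ in total.*

(b) *$W_n(t)\ge0$ almost surely.*

(c) *The sum of $f$ over any $\ell$ consecutive epochs is at most $(1+4\varepsilon)C\ell$.*

(d) *$L\le2Z$ and $G\le2Z^+$.*

**Proof.** Part (a) follows from (5).

For (b), the same change of measure shows that $\gamma^{J(t)}\beta^{-t}W_n(t)$ is the expected remaining objective of (4) from the current triple. Suppose it were negative at a triple visited with positive probability. Retiring the bandit at its first visit to that triple would increase the objective and preserve feasibility, contradicting optimality.

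Part (c) is immediate if $p=1$. Suppose that $p=M\alpha<1$, so that $\gamma=1-1/M$ and $k=DM$. Put $\Delta=\varepsilon^2M$, and call a clock *regular at $t$* if $|J(t)-pt|\le\Delta$. Since $\gamma^p\le\beta$, a regular clock satisfies
$$\gamma^{J(t)}\beta^{-t}\le\gamma^{-\Delta}\le(1-\varepsilon^2)^{-1}.$$
During $\ell$ consecutive epochs, regular clocks lie in a fixed set of at most $p\ell+3\Delta\le(1+3\varepsilon)p\ell$ stages. By (4) and (5), they contribute at most $(1+3\varepsilon)(1-\varepsilon^2)^{-1}C\ell$ to the sum.

Next, $0\le p-q=\alpha(1-p)/\beta\le\alpha$. For $t\le T$ we therefore have $|EJ(t)-pt|\le3D\le\Delta/2$ and $\operatorname{Var}J(t)\le3DM$. By Chebyshev's inequality, a clock is irregular at $t$ with probability at most $12DM/\Delta^2\le\varepsilon/(2N)$. A bandit can be active at $t>T$ only if $J(T)<k\le pT-\Delta$, in which case its clock was irregular at $T$. Irregular clocks thus contribute at most $\varepsilon/2$ at every epoch. As $\varepsilon\le1/20$, (c) follows.

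For (d), delay each plan by an independent time uniform on $\{0,\dots,\ell-1\}$, and use it with probability $(1+4\varepsilon)^{-1}$. By (c), the resulting policy is admissible in the mean. It retains at least the fraction $(1-\varepsilon)/(1+4\varepsilon)\ge1/2$ of both $L$ and $G$. □

## 4. Idle time and the value at risk.

We drop the suffix $n$ when discussing one bandit. Let $b(u)$ indicate that its plan is passive at $u$, and let $B(t)=\sum_{u<t}b(u)$ be its idle time before $t$.

**Lemma 4.1 (Value Held Idle).**
$$\sum_nE\sum_ub_n(u)\,\beta^{-B_n(u)/2}\,W_n(u)\le\frac{32Z}{\alpha}.$$

**Proof.** We construct a competing policy that removes all idle time. By (2), there is a multiple $h$ of $\ell$ in $[1/\alpha,2/\alpha]$. Use each bandit with probability $1/5$, and start it at an independent time $U'$ uniform on $\{0,\dots,h-1\}$. Perform the activations of its plan consecutively. For each passive epoch skipped, retire the bandit with probability $1-\sqrt\beta$. This is implementable because the bandit is frozen during passive epochs, which can therefore be simulated.

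Given the plan's path, its activation at $t$ is performed with probability $\beta^{B(t)/2}/5$, at time $U'+t-B(t)$. The only setup is at the first activation, where the plan also incurs one. The activation therefore earns at least $r(t)$ and consumes at most $c(t)$.

This activation can fall at epoch $v$ only if $t>v-h$ and $B(t)\ge t-v$. Splitting the range of $t$ into blocks of length $h$ and using Proposition 3.1(c), we bound the expected consumption at $v$ by
$$\frac1{5h}\sum_{t>v-h}\beta^{(t-v)^+/2}f(t)\le\frac{(1+4\varepsilon)C}{5}\Big(1+\frac1{1-e^{-1/2}}\Big)\le C.$$
The policy is thus admissible in the mean. Its reward is at least $\frac15E\beta^{U'}X$, where
$$X=\sum_nE\sum_t\beta^{t-B_n(t)/2}r_n(t).$$
Since $E\beta^{U'}=(1-\beta^h)/(\alpha h)\ge(1-e^{-1})/2>5/16$, we obtain $X\le16Z$.

Now
$$\beta^{-B(t)/2}=1+(\beta^{-1/2}-1)\sum_{u<t}b(u)\beta^{-B(u)/2}.$$
Substitute this into $X$ and exchange the sums, which converge absolutely because $B(t)\le t$. Conditioning on $\mathcal F_u$ gives
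$$X=L+(\beta^{-1/2}-1)\sum_nE\sum_ub_n(u)\beta^{-B_n(u)/2}W_n(u).$$
The result follows from $L\ge0$ and $\beta^{-1/2}-1\ge\alpha/2$. □

We now merge pauses by rounding the accumulated idle time upward to a random grid.

**Definition 4.1.** For each bandit, independently draw $U$ uniformly from $\{0,\dots,\ell-1\}$, and put $d(t)=(U-B(t))\bmod\ell$. The *rounded plan* performs the plan's activation at $t$ at time $t+d(t)$. Its consumption at epoch $v$ is the bandit's *request* at $v$.

The time $t+d(t)$ is the number of earlier activations plus the least point of $U+\ell\mathbb Z$ that is at least $B(t)$. Activations therefore keep their order and fall at distinct epochs. Two successive activations are separated by a pause precisely when the plan has a passive epoch $u$ between them with $B(u)\in U+\ell\mathbb Z$.

In particular, rounding creates no new setups. Each activation earns at least $r(t)$ and consumes at most $c(t)$. We credit it with exactly $r(t)$, and write
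$$Y(t)=\sum_{u\ge t}\beta^{u+d(u)}r(u).$$

Let $\mathcal T$ be the set of the plan's active epochs $t<T$ that are the first activation, or follow a pause of the rounded plan, or are rises. Among activations with $t<T$, only these can make a request larger than the request at the previous epoch. Finally, put
$$\overline W(t)=W(t)+\alpha E\Big[\sum_{u>t}b(u)W(u)\,\Big|\,\mathcal F_t\Big]\ge0.$$

**Proposition 4.1 (Value at Risk).** *Let $V'=\min(V_0,T)$.*

(a) *The expected total request at any epoch is at most $(1+4\varepsilon)C$, and $\sum_nEY_n(0)\ge(1-2\varepsilon)Z$.*

(b) *If the plan is active at $t$, then $E[Y(t)\mid\mathcal F_t,U]\le\overline W(t)$.*

(c) $\displaystyle\sum_nE\sum_{t\in\mathcal T_n}\overline W_n(t)\le34V'Z^++970CZ.$

**Proof.** Given the plan's path, each $d(t)$ is uniform on $\{0,\dots,\ell-1\}$. The expected total request at $v$ is therefore at most $\ell^{-1}\sum_{i=0}^{\ell-1}f(v-i)$, and $\sum_nEY_n(0)=L\,E\beta^U$. Part (a) follows from Proposition 3.1(c), Lemma 3.1, and (2).

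For (b), summation by parts gives
$$Y(t)=\beta^{d(t)}\sum_{v\ge t}\beta^vr(v)+\sum_{u\ge t}\big(\beta^{d(u+1)}-\beta^{d(u)}\big)\sum_{v>u}\beta^vr(v).$$
The difference in parentheses is determined by $\mathcal F_u$ and $U$. It vanishes if $u$ is active and is at most $\alpha$ if $u$ is passive. Take conditional expectations and use $W\ge0$.

For (c), we first bound $\sum_nE\sum_{t\in\mathcal T_n}W_n(t)$ by treating the three kinds of epoch in turn.

- First activations contribute at most $L\le2Z$.
- At most $V'$ rises occur before $T$, and $W(t)\le E[\sum_u\beta^ur(u)^+\mid\mathcal F_t]$. Rises therefore contribute at most $V'G\le2V'Z^+$.
- For a passive epoch $u$, let $t(u)$ be the next active epoch, and set $W(\infty)=0$. Then $E[W(t(u))\mid\mathcal F_u]=W(u)$. Every restart of the rounded plan is $t(u)$ for some passive $u$ with $B(u)\in U+\ell\mathbb Z$. Given the path, this last event has probability $1/\ell$. By Lemma 4.1, restarts contribute at most $32Z/(\alpha\ell)\le32Z/\varepsilon$.

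It remains to bound the second term of $\overline W$. The number of members of $\mathcal T$ before $u$ is at most
$$V'+2+\frac{B(u)}\ell\le\Big(V'+\frac2\varepsilon\Big)\Big(1+\frac{\alpha B(u)}2\Big)\le\Big(V'+\frac2\varepsilon\Big)\beta^{-B(u)/2}.$$
The event $\{t\in\mathcal T\}$ is determined by $\mathcal F_t$ and $U$, so we may remove the conditioning and exchange the sums over $t$ and $u$. By Lemma 4.1, the second term contributes at most $32(V'+2/\varepsilon)Z$. Adding the four bounds, with $1/\varepsilon=10C$, proves (c). □

## 5. The multiprice policy and its closeness to optimality.

Fix a rational $\rho\in(0,1)$. The *multiprice policy* $MP(\rho)$ enrols each bandit independently with probability
$$\omega=\frac{\rho(1-1/C)}{1+4\varepsilon}.$$
The other bandits are never used. The policy proceeds in rounds $v=0,1,\dots$. In round $v$, each remaining enrolled bandit submits the request that its rounded plan makes at $v$. If the total is at most $C$, all activations are performed in one epoch. Otherwise one of the following rules applies.

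(O1) *Retire.* Every bandit whose request exceeds its consumption at the preceding epoch is made passive forever. The others proceed, and the round takes one epoch.

(O2) *Stretch.* The activations are taken in a fixed order, and a new epoch is begun whenever the next one does not fit.

The policy uses (O2) throughout if all switching penalties are zero and $D<V_0$. Otherwise it uses (O1) throughout.

Under (O1), consumption in an overloaded round is at most that of the preceding epoch. Hence the policy is admissible under either rule. It is also polynomial time. Apart from solving (4), the only issue is to find a plan's next activation. A passive spell consists of at most $k+1$ geometric sojourns, which can be sampled directly.

**Theorem 5.1 (Policy Evaluation).** *Let the exposure be at most $\Lambda$, and suppose that $\eta:=e^{-(C-1)\varphi(\rho)}\le1/e$. Then*
$$R^{MP(\rho)}\ge\rho\Big(1-\frac1C\Big)\Big\{1-\frac1C-1000(\Lambda+C)\eta\Big\}Z.$$

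**Proof.** Generate every bandit's enrolment, offset $U$, and complete plan path in advance. Let $Q_n(v)$ be the total request in round $v$ of the enrolled bandits other than $n$, computed as though none were ever retired. This is independent of bandit $n$. It is a sum of independent variables in $[0,1]$, and by Proposition 4.1(a) its mean is at most $\rho(C-1)$. With $\lambda=-\ln\rho$, it follows that
$$Ee^{\lambda\{Q_n(v)-(C-1)\}}\le e^{(C-1)\{\rho(e^\lambda-1)-\lambda\}}=\eta.\tag{6}$$
We condition on bandit $n$ being enrolled and bound its expected loss relative to $Y_n(0)$.

Suppose first that (O1) is used, so that $V'=V$. Let $\tau$ be the plan epoch of the activation that is refused, if there is one. The loss is $Y_n(\tau)$. The event $\{\tau=t\}$ is determined by $\mathcal F_t$, $U$, and the other bandits. For $t<T$ it requires both $t\in\mathcal T_n$ and $Q_n(t+d(t))>C-1$. Proposition 4.1(b), the nonnegativity of $\overline W$, and (6) give
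$$E[I(\tau=t)Y_n(t)]\le E[I(\tau=t)\overline W_n(t)]\le\eta\,E[I(t\in\mathcal T_n)\overline W_n(t)].$$
If $\tau\ge T$, the loss is at most $\bar r\beta^T/\alpha$. By (2) and Proposition 4.1(c), the expected losses sum over $n$ to at most
$$\varepsilon Z+1000(\Lambda+C)\eta Z.\tag{7}$$

Now suppose that (O2) is used, so that $V=D$. Every epoch of a stretched round except the last carries more than $C-1$ units. The number of extra epochs in round $v$ is therefore at most $2yI(y>1)$, where $y=Q_n(v)/(C-1)$. We have $\lambda(C-1)\ge\varphi(\rho)(C-1)\ge1$ and $y\le e^{y-1}$. By (6), this bound has mean at most $2\eta$, and it is independent of bandit $n$.

An activation with $t<T$ is thus delayed, in conditional expectation, by at most $2\eta(T+\ell)\le8\eta D/\alpha$ epochs. Each epoch of delay costs it at most $\alpha\beta^tr_n(t)^+$. Activations with $t\ge T$ lose at most $\varepsilon Z$ in total. The expected losses sum to at most $\varepsilon Z+8\eta DG\le\varepsilon Z+16\eta\Lambda Z$, so (7) is again an upper bound.

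In both cases, Proposition 4.1(a) yields
$$R^{MP(\rho)}\ge\omega\{1-3\varepsilon-1000(\Lambda+C)\eta\}Z.$$
Dividing the expression in braces by $1+4\varepsilon$ lowers it by at most $4\varepsilon$, and $7\varepsilon\le1/C$. □

For every $C\ge2$, a small enough $\rho$ gives a positive guarantee that depends only on $C$ and $\Lambda$. A suitable choice of $\rho$ for large $C$ gives our main result.

**Theorem 5.2 (Uniform Performance Guarantee).** *Given a problem satisfying (i)–(iv) and a bound $\Lambda$ on its exposure, there is an admissible polynomial-time policy whose reward is at least*
$$\left\{g\left(\frac{\ln(1+\Lambda)}C\right)-4\sqrt{\frac{\ln C}C}\right\}^+Z.$$
*In particular, it earns at least the fraction (1) of $R^{\rm opt}$.*

**Proof.** If the expression in braces is not positive, leave all bandits passive. We may therefore assume that $C\ge32$.

Put $\theta=\ln(1+\Lambda)/C$, and define $\rho_0$ by $(C-1)\varphi(\rho_0)=\ln\{1000C(\Lambda+C)\}$. The right-hand side is at most $C\theta+4\ln C$. For $\rho\le\rho_0$, Theorem 5.1 gives $R^{MP(\rho)}\ge(\rho-3/C)Z$.

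The function $g$ is convex and decreasing, with $g(0)=1$. Also $g(y)\ge1-\sqrt{2y}$, because $\varphi(\rho)\ge(1-\rho)^2/2$. By convexity,
$$g\Big(\theta+\frac\theta{C-1}\Big)\ge g(\theta)-\frac1{C-1},\qquad g(x+y)\ge g(x)-\sqrt{2y}.$$
Hence $\rho_0\ge g(\theta)-(C-1)^{-1}-\sqrt{8\ln C/(C-1)}$. Choose a positive rational $\rho\in[\rho_0-1/C,\rho_0]$. The result follows because, for $C\ge32$,
$$\frac4C+\frac1{C-1}+\sqrt{\frac{8\ln C}{C-1}}\le4\sqrt{\frac{\ln C}C}.\qquad\square$$

**Corollary 5.1 (Guarantees Independent of the Discount Rate).** *Assume (i)–(iv).*

(a) *If running consumption never rises, a polynomial-time policy earns the fraction $1-4\sqrt{\ln C/C}$ of $R^{\rm opt}$, whatever the rewards and setup costs.*

(b) *If there are no switching penalties and all rewards lie in $[\underline r,\bar r]$ with $\underline r>0$, then for arbitrary state-dependent consumption a polynomial-time policy earns the fraction*
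$$1-\sqrt{\frac{2\ln\{2+\log_2(10CN\bar r/\underline r)\}}C}-4\sqrt{\frac{\ln C}C}.$$

**Proof.** In (a) the exposure is zero. In (b) we have $Z^+=Z$ and $R_0\ge\underline r/\alpha$, so the exposure is at most $D\le1+\log_2(10CN\bar r/\underline r)$. □

**Remark.** Part (a) covers the setting of Theorem 5.3 of [14], with a different policy. It needs no limit in $\beta$ and no irreducibility, and it permits switching penalties. We do not claim that the error term $4\sqrt{\ln C/C}$ is sharp.

## 6. Limits on index rules and on polynomial-time policies.

We first show that no choice of index could replace the construction above. Consider any index that depends only on a bandit's own data and extended state, on $\beta$, and on $C$. Ties are broken by the numbering of the bandits. Say that a policy *respects* the index if it never starts a bandit while leaving unstarted another with the same requirement and higher priority. With this tie-breaking rule, both heuristics of [14] respect their index.

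**Proposition 6.1 (Failure of Index Rules).** *Fix $\beta$, an integer $C\ge2$, an index, and $\xi>0$. There is a problem with one mode, no switching penalties, and exposure one in which every admissible policy that respects the index earns at most $\xi R^{\rm opt}$.*

**Proof.** Fix an integer $m$. For $1\le j\le m$, a bandit of type $j$ first needs $j$ activations, each consuming $1/(mC)$ and earning nothing. Its next activation consumes $1$ and earns $\beta^{-j}$. Later activations consume $1/(mC)$ and earn nothing. The exposure is one.

Take $C-1$ bandits of each type. Starting them all at time zero, and stopping each after its reward, is admissible and earns $m(C-1)$.

Let $j^*$ be a type of largest initial index, and choose $t_0$ with $mC\beta^{t_0}\le1$. Add $mC^2t_0$ bandits of type $j^*$, and number this type so that it wins ties. At most $mC^2$ bandits can start at any epoch. A policy that respects the index therefore starts no other type before $t_0$, and earns at most $1$ from those types. It collects at most $C$ rewards of type $j^*$ per epoch, and none before epoch $j^*$. Its total is at most $1+C/\alpha$. Now take $m$ large. □

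**Theorem 6.1 (Sharpness of $g$).** *Fix $\theta,\xi>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no admissible polynomial-time policy earns $\{g(\theta)+\xi\}R^{\rm opt}$ in every problem with exposure at most $e^{\theta C}-1$. This remains true when $C$ exceeds any given constant, the bandits are deterministic with one mode, all rewards, consumptions, and setup costs lie in $\{0,1\}$, and $1/\alpha$ and $1/R^{\rm opt}$ are polynomially bounded.*

The reduction follows the pattern of Feige [11]. Comparisons with the Poisson law are used for coverage problems by Barman et al. [5], and Chekuri and Khanna [9] prove hardness for static packing. Here we must also allow for a policy's freedom to shift bandits in time.

We use the hardness of *label cover* (Arora et al. [2] and Raz [21]; see [11] for regularity). An instance is a biregular bipartite graph with parts $\mathcal U$ and $\mathcal W$, together with a map $\pi_{uw}\colon\Sigma\to\Sigma'$ for each edge. A labelling satisfies the edge $uw$ if $\pi_{uw}$ takes the label of $u$ to that of $w$. For each $s>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from *$s$-sound* instances, in which at most a fraction $s$ can be.

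Put $n_0=|\mathcal U|$. Our bandits will be the $N=n_0|\Sigma|$ pairs $(u,\sigma)\in\mathcal U\times\Sigma$. A *draw* is a random set $F$ of bandits obtained as follows. Choose $w\in\mathcal W$ uniformly. Independently for each $i\in\Sigma'$, choose a uniform neighbour $u_i$ of $w$. Then put
$$F=\bigcup_{i\in\Sigma'}F_i,\qquad F_i=\{(u_i,\sigma):\pi_{u_iw}(\sigma)=i\}.$$
The sets $F_i$ are disjoint, $|F|\le\kappa:=|\Sigma||\Sigma'|$, and each bandit belongs to $F$ with probability $1/n_0$. If a labelling satisfies all edges, exactly one of its $n_0$ pairs belongs to $F$.

**Lemma 6.1 (Poisson Comparison).** *Given $\lambda_1>0$ and $\zeta\in(0,1)$, there is $s>0$ such that in every $s$-sound instance, every set $A$ of at most $n_0$ bandits satisfies*
$$\ln Ee^{\lambda|A\cap F|}\ge(1-\zeta)(e^\lambda-1)|A|/n_0,\qquad0\le\lambda\le\lambda_1.$$

**Proof.** Write $X=|A\cap F|$, $X_i=|A\cap F_i|$, $m=EX=|A|/n_0\le1$, $z=e^\lambda-1$, and $z_1=e^{\lambda_1}-1$. Put $q_w=\max_iP(X_i\ge1\mid w)$.

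Label each $w$ with a maximizing $i$. Label each $u$ uniformly from its list $\{\sigma:(u,\sigma)\in A\}$, or arbitrarily if the list is empty. At most a fraction $\sqrt s$ of the lists have more than $s^{-1/2}$ members. Soundness therefore gives $s\ge\sqrt s(Eq_w-\sqrt s)$, so that $Eq_w\le2\sqrt s$. Call $w$ *bad* if $q_w>s^{1/4}$. This has probability at most $2s^{1/4}$.

Fix $w$ and $i$, and write $q=P(X_i\ge1\mid w)$ and $m_i=E(X_i\mid w)\ge q$. The function $y\mapsto\ln(1-q+qe^{\lambda y})$ is convex and vanishes at zero. Together with Jensen's inequality, this gives, for $q>0$,
$$\ln E(e^{\lambda X_i}\mid w)\ge\ln(1-q+qe^{\lambda m_i/q})\ge\frac{m_i}q\ln(1+qz)\ge zm_i(1-zq_w).$$
The resulting bound is trivial when $q=0$.

Let $m'=E[X;\,w\text{ bad}]$. If $zm'\le\zeta^2/2$, then Jensen's inequality over $w$ and the conditional independence of the $X_i$ give
$$\ln Ee^{\lambda X}\ge z(m-m')(1-zs^{1/4})\ge zm-\zeta^2/2-z_1^2s^{1/4}.$$
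Otherwise, the Cauchy–Schwarz inequality and $\lambda\ge z/(1+z_1)$ give
$$Ee^{\lambda X}\ge\frac{\lambda^2EX^2}2\ge\frac{(\lambda m')^2}{4s^{1/4}}\ge\frac{\zeta^4}{16(1+z_1)^2s^{1/4}},$$
which exceeds $e^{z_1}$ when $s$ is small. In either case, $\ln Ee^{\lambda X}\ge zm-\zeta^2$ for small $s$.

Because $X$ is integer valued, we also have $\ln Ee^{\lambda X}\ge\ln(1+zm)\ge zm-(zm)^2$. Finally, $\min\{\zeta^2,(zm)^2\}\le\zeta zm$. □

**Proof of Theorem 6.1.** Choose constants with
$$g(\theta)<\mu_1<\mu<\min\{1,g(\theta)+\xi\},\qquad\varphi(\mu_1)<\theta'<\theta,\qquad\mu_1(e^{\lambda_1}-1)\ge2\lambda_1>0.$$
Take $s$ from Lemma 6.1 with $\zeta=1-\mu_1/\mu$. We may suppose that $n_0$ is large, since otherwise the instance can be solved by enumeration. Choose an integer $C=O(\ln N)$ with $e^{(\theta-\theta')C}\ge N^5$, and an even integer $H$ between $e^{\theta C}/(4N)$ and $e^{\theta C}/(2N)$. Thus $H$ is polynomial in $N$.

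*Step 1: The bandit problem.* Generate independent sets $K_0,\dots,K_{H-1}$, each the union of $C$ independent draws. Under activation, each bandit moves through the states $0,1,\dots,H$, the last of which is absorbing and consumes nothing. In state $j<H$ a bandit consumes $1$ if it belongs to $K_j$, and $0$ otherwise. It earns $1$ in state $H-1$ and nothing elsewhere. Setups consume no resource and cost $1$ in every state except $0$, where they are free. Put $\beta=1-2\lceil\ln N\rceil/H$, so that $\beta^{H/2}\le1/N$ and $\beta^{-H}$ is polynomial in $N$.

We have $Z\ge R^{\rm opt}\ge\beta^{H-1}$, $Z^+\le N\beta^{H-1}$, and $V\le H$. The exposure is therefore at most $HN\le e^{\theta C}-1$.

Let $Q$ count the bandits that start before $H/2$ and remain active through epoch $H-1$. A bandit that is interrupted before its reward earns at most zero. Those starting at or after $H/2$ together earn at most $\beta^{H-1}$. Hence every realization earns at most
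$$(Q+1)\beta^{H-1}.\tag{8}$$
If all edges can be satisfied, the $n_0$ bandits of a satisfying labelling can be run together from time zero. In that case $R^{\rm opt}\ge n_0\beta^{H-1}$.

*Step 2: Overload at one epoch.* Suppose now that the instance is $s$-sound. Fix a set $A$ of $\lceil\mu n_0\rceil$ bandits and a starting time below $H/2$ for each, and run them without interruption. Let $A_j$ contain those starting at $j$. At an epoch $t\in[H/2,H)$ they consume $\sum_j|A_j\cap K_{t-j}|$.

Let $S$ be the sum of $|A_j\cap F|$ over all $j$ and over the $C$ draws $F$ that form $K_{t-j}$. Its terms are independent and lie in $[0,\kappa]$. Consumption equals $S$ unless there is a *collision*, meaning that some member of some $A_j$ lies in two draws of $K_{t-j}$.

By Lemma 6.1, $\psi(\lambda):=\ln Ee^{\lambda S}\ge C\mu_1(e^\lambda-1)$ on $[0,\lambda_1]$. We have $\psi'(0)\le C$ and, by convexity, $\psi'(\lambda_1)\ge2C$. Choose $\lambda\le\lambda_1$ with $\psi'(\lambda)=C+C^{2/3}$, and tilt the probability measure by $e^{\lambda S-\psi(\lambda)}$.

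Under the tilted measure the draws remain independent, and $S$ has mean $C+C^{2/3}$ and variance at most $2\kappa C$. Each draw has density at most $e^{\lambda_1\kappa}$ with respect to its original law. A collision therefore has tilted probability at most $C^2e^{2\lambda_1\kappa}/n_0=o(1)$. By Chebyshev's inequality, with tilted probability at least $1/2$ there is no collision and $C<S<C+2C^{2/3}$.

Since $\max_\lambda\{\lambda-\mu_1(e^\lambda-1)\}=\varphi(\mu_1)$, the original probability of overload at $t$ is at least
$$\tfrac12e^{\psi(\lambda)-\lambda(C+2C^{2/3})}\ge\tfrac12e^{-C\varphi(\mu_1)-2\lambda_1C^{2/3}}\ge e^{-\theta'C}.$$

*Step 3: All schedules at once.* Two epochs involve a common set $K_j$ only if they differ by a difference of two starting times. There are at most $N^2$ such differences, so we can select $H/(2N^2)$ or more epochs in $[H/2,H)$ whose overload events are independent. The probability that the fixed schedule has no overload is at most
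$$\exp\{-He^{-\theta'C}/(2N^2)\}\le e^{-N^2/8}.$$
There are at most $H^N=e^{O(N\ln N)}$ choices of $A$ and its starting times. With probability $1-o(1)$, therefore, every admissible realization has $Q<\mu n_0$.

*Step 4: The decision procedure.* Simulate the supposed policy for $H$ epochs and observe $Q$. If all edges can be satisfied, (8) gives $EQ\ge\{g(\theta)+\xi\}n_0-1$. Since $Q\le|\Sigma|n_0$, the event $Q\ge\mu n_0$ then has probability bounded away from zero. In the $s$-sound case, Step 3 shows that with probability $1-o(1)$ this event is impossible in the constructed problem. A constant number of simulations thus decides label cover with bounded error in polynomial time. □
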